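# Nearly matching convergence bounds on every network for parallel splitting of structured variational inequalities of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities with $p$ separable blocks, compact block sets, and $m$ linear coupling constraints whose residual is bounded by $D$. Each block has its own processor, local computation is free, and messages travel through an arbitrary network. Let $t$ be at least twice the diameter of the network. We give a multiscale parallel splitting method whose gap after $t$ rounds, over multipliers of norm at most $R$, is bounded up to logarithmic factors by
$$RD\,\max_{S}\ \min\Big\{\operatorname{sep}(S)\sqrt{|S|}\,/\,t,\ \sqrt{\operatorname{har}(S)/t}\Big\}.$$
Here $S$ runs over sets of at least two processors, and $\operatorname{sep}(S)$ and $\operatorname{har}(S)$ are the minimum and the harmonic mean of their pairwise distances. We prove that this rate is optimal up to logarithmic factors on every network, among all randomized protocols with messages of polynomial length, once $m$ exceeds a polynomial in $p$ and $t$. The lower bound makes no oracle or linear span assumption.

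**Keywords:** structured variational inequalities, parallel splitting, convergence rate, communication rounds, lower bound.

## 1. Introduction

A variational inequality VI$(\Omega,F)$ asks for a point $x^*$ of a closed convex set $\Omega$ with
$$(x-x^*)^\top F(x^*)\ge 0,\quad \forall x\in\Omega. \tag{1}$$
We are concerned with problems made of $p\ge2$ blocks:
$$F(x)=(f_1(x_1),\dots,f_p(x_p)),\qquad \Omega=\Big\{x\in X:\ Ax:=\sum_{i=1}^pA_ix_i=b\Big\},$$
where $X=X_1\times\dots\times X_p$, $X_i\subseteq\mathbb R^{n_i}$, $A_i\in\mathbb R^{m\times n_i}$, and each $f_i$ is monotone. Introducing a multiplier $\lambda$ leads to the problem VI$(W,Q)$ with
$$W=X\times\mathbb R^m,\qquad w=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}F(x)-A^\top\lambda\\ Ax-b\end{pmatrix}. \tag{2}$$

Parallel splitting methods for (2), such as that of He [7], treat all blocks simultaneously. The three-block method of Sun and Liu [13] first finds $\tilde x_i^k\in X_i$ with
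$$(x_i-\tilde x_i^k)^\top\{f_i(\tilde x_i^k)-A_i^\top\lambda^k+r_i(\tilde x_i^k-x_i^k)\}\ge0,\quad\forall x_i\in X_i. \tag{3}$$
It then updates the multiplier with a step $\beta$ and makes a correction. An ergodic $O(1/t)$ rate is obtained under the condition $r_i\ge\sqrt3\beta\|A_i^\top A_i\|$. For $p$ blocks, the estimate behind this condition requires $r_i$ to grow with $p$, and a factor $\sqrt p$ remains in the rate after $\beta$ is tuned.

Classical price decomposition has no proximal term. Each block computes a *response* to a price $\pi\in\mathbb R^m$, that is, a point $\tilde x_i\in X_i$ with
$$(x_i-\tilde x_i)^\top\{f_i(\tilde x_i)-A_i^\top\pi\}\ge0,\quad\forall x_i\in X_i, \tag{4}$$
and the price then takes a subgradient step. The rate is only $O(1/\sqrt t)$, but its constant depends on the range of the residual $Ax-b$ and not on $p$. In both schemes, every iteration waits for messages to cross the whole network of processors. This raises the question of what the best possible rate of parallel decomposition is, and how it depends on the number and placement of the blocks.

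The closest earlier results concern the dual problem of minimizing a sum of convex functions to relative accuracy $\varepsilon$. Arjevani and Shamir [3] showed that order $1/\varepsilon$ rounds are needed by algorithms obeying a structural assumption. Without that assumption they treated a single round, and they asked for assumption-free bounds for several rounds. Scaman, Bach, Bubeck, Lee and Massoulié [12] considered networks of diameter $\Delta$. When only the sum is assumed Lipschitz, they proved a lower bound of order $\Delta/\varepsilon$ rounds for linear span methods, and upper bounds of order $\Delta/\varepsilon^2$ and $\Delta m^{1/4}/\varepsilon$. They left the optimal rate open. Multirate primal-dual methods for unequal communication costs were developed by Zhang and Jaillet [15].

In this paper we determine the rate on each individual network, up to logarithmic factors. We assume compact block sets, a bounded residual, free local computation, messages of polynomial length and, for the lower bound, polynomially large $m$. For small $\varepsilon$, the number of rounds is then
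$$\max_{|S|\ge2}\ \min\Big\{\frac{\operatorname{sep}(S)\sqrt{|S|}}{\varepsilon},\ \frac{\operatorname{har}(S)}{\varepsilon^2}\Big\}. \tag{5}$$
Some values of (5), up to constants, are as follows.

| Network | Rounds |
|---|---|
| path | $p/\varepsilon$ |
| square grid | $\sqrt p/\varepsilon$ |
| grid of fixed dimension $q\ge3$ | $\min\{\sqrt p/\varepsilon,\ p^{1/q}/\varepsilon^2\}$ |
| complete graph | $\min\{\sqrt p/\varepsilon,\ 1/\varepsilon^2\}$ |

Thus no choice of subproblems, corrections or step sizes gives an $O(1/t)$ rate that is uniform in $p$ on this class. On the other hand, for $\varepsilon\le p^{-1/2}$ a square grid is nearly as fast as all-to-all communication. Formula (5) also holds for minimizing a sum that is Lipschitz on $\mathbb R^m$. In this setting it settles the communication part of the problem in [12] up to logarithms, and it answers the question in [3] for nonsmooth convex functions.

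Several ingredients come from earlier work. The method uses wave variables [2], which were applied to distributed optimization with delays in [6]. Its local price updates are related to communication sliding [8]. The hard instances combine the maximum function of [11] with the alternating chain of [3]. Hiding the relevant data among decoys is the idea of round elimination [1,10]. The new elements are the quantity (5), a partition of the network that attains it, and a Gaussian field whose correlations stay just out of reach of the messages.

Section 2 fixes the assumptions and the model of communication. Section 3 presents the multiscale parallel splitting method (MPSM), and Section 4 proves its rate. Section 5 proves the lower bound and derives the consequences above. Section 6 concludes.

## 2. Preliminaries

All norms are Euclidean, and $C,c$ denote positive absolute constants.

**Assumption**

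(A1) Each $X_i$ is nonempty, compact and convex, and $f_i$ is continuous and monotone on $X_i$.

(A2) The set $\Omega$ is nonempty.

(A3) The problem has *width* at most $D$, that is, $\|Ax-b\|\le D$ for all $x\in X$.

Fix $R>0$ and put $W_R=X\times\{\|\lambda\|\le R\}$. As in [13], accuracy is measured by a gap over a compact set:
$$\operatorname{Gap}(\bar w)=\max_{w\in W_R}(\bar w-w)^\top Q(w)=\max_{w\in W_R}\{(\bar x-x)^\top F(x)-\lambda^\top(A\bar x-b)+\bar\lambda^\top(Ax-b)\}. \tag{6}$$

A *network* is an integer-valued metric $d$ on $V=\{1,\dots,p\}$. Its diameter is $\Delta$, and we put $L=\log_2(2p\Delta)\ge2$. Only block $i$ knows $(X_i,f_i,A_i)$, while $d,m,b,R,D$ and the horizon $t$ are public.

In a *protocol* with $t$ rounds and message length $B$, block $i$ broadcasts a string $\sigma_{i,s}$ of $B$ bits in each round $s=1,\dots,t$. This string is an arbitrary measurable function of the block's own data, of shared random coins, and of the strings $\sigma_{i',s'}$ with $i'\ne i$ and $s'\le s-d(i,i')$. In round $t$, from the same information, block $i$ outputs $\bar x_i\in X_i$, and block 1 also outputs $\bar\lambda$ with $\|\bar\lambda\|\le R$. If $d$ is the distance in a connected graph, this model is equivalent to communication between neighbours, up to a factor $p$ in $B$.

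For $S\subseteq V$ with $|S|\ge2$, let
$$\operatorname{sep}(S)=\min_{i\ne i'\in S}d(i,i'),\qquad \operatorname{har}(S)=|S|(|S|-1)\Big(\sum_{i\ne i'\in S}\frac1{d(i,i')}\Big)^{-1},$$
where the sum is over ordered pairs. Define
$$\Gamma=\Gamma(t)=\max_{S\subseteq V,\ |S|\ge2}\ \min\Big\{\frac{\operatorname{sep}(S)\sqrt{|S|}}{t},\ \sqrt{\frac{\operatorname{har}(S)}t}\Big\}. \tag{7}$$
Then $\Gamma(t)\le\varepsilon$ exactly when $t$ is at least the number (5). **We assume $t\ge2\Delta$ throughout.** A pair at distance $\Delta$, and the bound $\operatorname{har}(S)\le\Delta$, show that
$$\Delta/t\le\Gamma\le\sqrt{\Delta/t}. \tag{8}$$

For $U\subseteq V$, put $D(U)=\sup_{x,x'\in X}\|\sum_{i\in U}A_i(x_i-x_i')\|$.

**Lemma 1.** If $U_1,\dots,U_k\subseteq V$ are disjoint, then $\sum_lD(U_l)^2\le4D^2$.

**Proof.** Take any vectors $z_l=\sum_{i\in U_l}A_i(x_i-x_i')$. Every signed sum $\sum_l\pm z_l$ is a difference of two points of $AX$, so its norm is at most $2D$. The average of its squared norm over all signs is $\sum_l\|z_l\|^2$. ∎

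An ultrametric is a metric $d'$ with $d'(i,i'')\le\max\{d'(i,i'),d'(i',i'')\}$. We will use the following result of Mendel and Naor [9].

**Theorem 1.** Let $(S,d)$ be a finite metric space and $\epsilon\in(0,1)$. Some subset of at least $|S|^{1-\epsilon}$ points carries an ultrametric $d'$ with $\epsilon d/128\le d'\le d$.

## 3. Algorithm and basic inequalities

The method uses price responses in crowded parts of the network and proximal subproblems elsewhere. The first lemma decides which blocks are treated in which way.

**Lemma 2.** There is a rooted tree $\mathcal T$, depending only on $d$ and $t$, with depth at most $L$, at most $pL$ edges, and the following properties.

(a) Every vertex is hosted by a block, and the root $o$ is hosted by block 1. Every edge $e$ has an integer length $\ell_e\in[2,2\Delta]$ that is at least the distance between the hosts of its ends.

(b) Every other vertex is a *relay*, a *single leaf* or a *cluster leaf*. A relay owns no block and may be childless. A single leaf owns its host. A cluster leaf $a$ has an integer radius $\rho_a\ge1$ and owns a set of blocks within distance $3\rho_a$ of its host. Every block has exactly one owner.

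(c) We have
$$\sum_e\ell_e^2\le3L^3\Gamma^2t^2,\qquad\sum_{a\ \rm cluster}\rho_a\le L^3\Gamma^2t. \tag{9}$$

**Proof.** Let $H=\lfloor\log_2\Delta\rfloor+1\le L$ and $S_0=V$. For $h=1,\dots,H$, let $S_h$ be a maximal subset of $S_{h-1}$ that contains block 1 and has pairwise distances at least $2^h$. Then $S_H=\{1\}$. Give each point of $S_h$, $h<H$, a parent in $S_{h+1}$ at distance less than $2^{h+1}$. Every block is within distance $2^{h+1}$ of its ancestor in $S_h$.

Put $U_H=\{1\}$, which gives the root. For $h=H-1,\dots,0$, start with the set $U$ of points of $S_h$ whose parent lies in $U_{h+1}$. Repeat the following operation while $|U|>(\Gamma t/2^h)^2$.

By (8) we have $|U|\ge2$. Since $\operatorname{sep}(U)\sqrt{|U|}/t>\Gamma$, definition (7) forces $\operatorname{har}(U)\le\Gamma^2t$. Hence there is $z\in U$ whose distances $\rho_1\le\dots\le\rho_{|U|-1}$ to the other points of $U$ satisfy
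$$\frac{|U|-1}{\Gamma^2t}\le\sum_k\frac1{\rho_k}\le L\max_k\frac k{\rho_k}.$$
For a maximizing $k$, put $\rho=\rho_k$ and remove from $U$ all points within distance $\rho$ of $z$. At least $k+1$ points are removed, and $k/(|U|-1)\le(k+1)/|U|$. So $\rho$ is at most $L\Gamma^2t$ times the fraction of $U$ removed. Create a cluster leaf of level $h$ and radius $\rho$, hosted by $z$, which owns all blocks descending from the removed points. Since $\rho\ge2^h$, these blocks lie within distance $3\rho$ of $z$.

When the repetition stops, call the remaining set $U_h$. Its points host vertices of level $h$, which are relays if $h>0$ and single leaves if $h=0$. Join each vertex of level $h$, by an edge of length $2^{h+1}$, to the vertex given by the parent of its host in $U_{h+1}$. Properties (a) and (b) follow.

At each level the fractions removed add up to at most $1+\frac12+\dots+\frac1p\le L$. So the radii at that level add up to at most $L^2\Gamma^2t$. The edge of a cluster leaf has $\ell_e^2\le4\rho^2\le2t\rho$. The squared lengths at level $h$ therefore add up to at most
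$$4^{h+1}|U_h|+2L^2\Gamma^2t^2\le3L^2\Gamma^2t^2.$$
Summing over the levels gives (9). ∎

Let $V_a$ be the set of blocks owned in the subtree of $a$. Each vertex keeps a local price $\lambda_a^k$ and receives a vector $\omega_{a,e}^k$ along each incident edge $e$. A cluster leaf also keeps a slowly moving price $\mu_a^k$.

**The multiscale parallel splitting method**

**Step 0.** (Initialization step) Set
$$T=t-\Delta,\qquad\beta=\frac D{RL\Gamma t},\qquad\beta_e=\beta\ell_e,\qquad\kappa=\beta t,\qquad\tau_a=6\rho_a.$$
Each block chooses $x_i^0\in X_i$. Put $\omega_{a,e}^k=0$ for $k\le\ell_e$ and $\mu_a^k=0$ for $k\le1$. Set $k=1$.

**Step 1.** (Local step) Write
$$y_a^k=\sum_{e\ni a}\beta_e(\omega_{a,e}^k-\lambda_a^k),\qquad z_a^k=\sum_{i\in V_a}A_i(x_i^k-x_i^0).$$
All vertices determine $\lambda_a^k$ in parallel, as follows.

- At a relay, $y_a^k=0$.
- At a single leaf owning $i$, the point $x_i^k$ is a response to $\lambda_a^k$, and $y_a^k=z_a^k$.
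- At a cluster leaf, each $x_i^k$ with $i\in V_a$ is a response to $\mu_a^{k-\tau_a}$, and $y_a^k=z_a^k+\kappa(\lambda_a^k-\mu_a^k)$.
- At the root, $\|\lambda_o^k\|\le R$ and
$$(\lambda-\lambda_o^k)^\top(Ax^0-b-y_o^k)\ge0\quad\text{whenever }\|\lambda\|\le R. \tag{10}$$

**Step 2.** (Reflection step) For each edge $e=\{a,a'\}$, in both directions, and for each cluster leaf $a$, set respectively
$$\omega_{a',e}^{k+\ell_e}=2\lambda_a^k-\omega_{a,e}^k,\qquad\mu_a^{k+1}=\mu_a^k+(\lambda_a^k-\mu_a^k)/\tau_a. \tag{11}$$

**Step 3.** If $k<T$, increase $k$ by one and return to Step 1. Otherwise output $\bar w=\frac1T\sum_{k=1}^Tw^k$, where $w^k=(x^k,\lambda_o^k)$.

**Remark 1.** Step 1 is well defined. Relays and cluster leaves obtain $\lambda_a^k$ from a linear equation, and (10) is a projection onto a ball. At a single leaf, substituting $\pi=\omega_{a,e}^k-A_i(x_i^k-x_i^0)/\beta_e$ into (4) gives a subproblem of augmented Lagrangian type. This subproblem and (4) have solutions, because their mappings are continuous and $X_i$ is compact and convex [5].

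**Remark 2.** Iteration $k$ can be carried out in round $\Delta+k$. In round 1, each block announces $A_ix_i^0$, together with $A_i(\tilde x_i-x_i^0)$ for a response $\tilde x_i$ to the price $0$. Afterwards, a vector sent along $e$ is needed only $\ell_e$ rounds later. Likewise, $\tau_a$ rounds suffice to send a price to the members of a cluster and collect their vectors $A_i(x_i^k-x_i^0)$.

Fix $w=(x,\lambda)\in W_R$ and put $z_a=\sum_{i\in V_a}A_i(x_i-x_i^0)$. Let $y_a=z_a$ at single and cluster leaves, $y_a=0$ at relays, and $y_o=-z_o$.

**Lemma 3.** The MPSM satisfies
$$\sum_{k=1}^T\sum_a(\lambda_a^k-\lambda)^\top(y_a^k-y_a)\le\frac{\beta R^2}2\sum_e\ell_e^2+\frac{2LD^2}\beta. \tag{12}$$

**Proof.** If $e$ joins $a$ to its parent $a'$, put $\eta_{a,e}=z_a$ and $\eta_{a',e}=-z_a$. Then $y_a=\sum_{e\ni a}\eta_{a,e}$ at every vertex. Let $\omega_{a,e}^*=\lambda+\eta_{a,e}/\beta_e$. For either end $a$ of $e=\{a,a'\}$, set
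$$\alpha=\lambda_a^k-\lambda,\qquad\zeta=\omega_{a,e}^k-\lambda_a^k-\eta_{a,e}/\beta_e.$$
By (11), $\omega_{a,e}^k-\omega_{a,e}^*=\alpha+\zeta$ and $\omega_{a',e}^{k+\ell_e}-\omega_{a',e}^*=\alpha-\zeta$. The contribution of $(k,a,e)$ to the left side of (12) is therefore
$$\beta_e\alpha^\top\zeta=\frac{\beta_e}4\big(\|\omega_{a,e}^k-\omega_{a,e}^*\|^2-\|\omega_{a',e}^{k+\ell_e}-\omega_{a',e}^*\|^2\big).$$
The sum over $k$ and both ends telescopes. If $a$ is the child, this sum is at most
$$\frac{\beta_e\ell_e}4\big(\|\omega_{a,e}^*\|^2+\|\omega_{a',e}^*\|^2\big)=\frac{\beta\ell_e^2}2\|\lambda\|^2+\frac{\|z_a\|^2}{2\beta}.$$
The sets $V_a$ at a given depth are disjoint, so Lemma 1 gives $\sum_{a\ne o}\|z_a\|^2\le4LD^2$. ∎

The next lemma bounds the cost of using old prices inside a cluster.

**Lemma 4.** Every cluster leaf $a$ satisfies
$$\sum_{k=1}^T(\mu_a^{k-\tau_a}-\lambda)^\top(z_a^k-z_a)\le\sum_{k=1}^T(\lambda_a^k-\lambda)^\top(y_a^k-y_a)+\frac{\kappa\tau_aR^2}2+\frac{2TD(V_a)^2}\kappa. \tag{13}$$

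**Proof.** Put $\gamma_k=\|\lambda_a^k-\mu_a^k\|$. The $k$th term on the left minus the $k$th term on the right equals
$$(\mu_a^{k-\tau_a}-\lambda_a^k)^\top(z_a^k-z_a)-\kappa(\lambda_a^k-\lambda)^\top(\lambda_a^k-\mu_a^k).$$
Since $\|\mu_a^{k+1}-\mu_a^k\|=\gamma_k/\tau_a$, we have $\sum_k\|\mu_a^{k-\tau_a}-\lambda_a^k\|\le2\sum_k\gamma_k$. Moreover, (11) gives
$$(\lambda_a^k-\lambda)^\top(\lambda_a^k-\mu_a^k)=\Big(1-\frac1{2\tau_a}\Big)\gamma_k^2+\frac{\tau_a}2\big(\|\mu_a^{k+1}-\lambda\|^2-\|\mu_a^k-\lambda\|^2\big).$$
The difference of the two sums is thus at most $\kappa\tau_aR^2/2+\sum_k\big(2D(V_a)\gamma_k-\kappa\gamma_k^2/2\big)$. Each term of the last sum is at most $2D(V_a)^2/\kappa$. ∎

## 4. Convergence rate of the MPSM

**Theorem 2.** On every network, for every $t\ge2\Delta$ and every problem satisfying (A1) and (A3), the MPSM uses $t$ rounds and returns $\bar w\in W_R$ with
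$$\operatorname{Gap}(\bar w)\le22\,L^2RD\,\Gamma(t).$$
The bound remains valid with rounded messages of length $CmpL(t+L)$.

**Proof.** Fix $w\in W_R$. If $x_i^k$ is a response to $\pi$, then monotonicity and (4) give
$$(x_i^k-x_i)^\top f_i(x_i)\le\pi^\top A_i(x_i^k-x_i). \tag{14}$$
Since $Ax-b=Ax^0-b-y_o$, condition (10) gives
$$(\lambda_o^k-\lambda)^\top(Ax-b)\le(\lambda_o^k-\lambda)^\top(y_o^k-y_o).$$
Adding these inequalities, we find
$$(w^k-w)^\top Q(w)\le\sum_{a\ \rm not\ cluster}(\lambda_a^k-\lambda)^\top(y_a^k-y_a)+\sum_{a\ \rm cluster}(\mu_a^{k-\tau_a}-\lambda)^\top(z_a^k-z_a).$$
Sum over $k$ and apply Lemmas 3 and 4. Lemma 1 for the clusters, together with (9), yields
$$\begin{aligned}T(\bar w-w)^\top Q(w)&\le\frac32\beta R^2L^3\Gamma^2t^2+\frac{2LD^2}\beta+3\kappa R^2L^3\Gamma^2t+\frac{8tD^2}\kappa\\&=\Big(\frac32+2+3+\frac8L\Big)L^2RD\,\Gamma t.\end{aligned}$$
As $L\ge2$ and $T\ge t/2$, the gap is at most $21L^2RD\,\Gamma$ in exact arithmetic.

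For rounding, rescale so that $R=D=1$. Then $1/\beta\le Lt$, $\beta_e\le2$ and $\kappa\le t$. The vectors $A_ix_i^0$ may be sent coordinatewise modulo 4, because every coordinate of $Ax^0-b$ lies in $[-1,1]$. Let each transmitted vector be rounded with error at most $\theta\le1/(2p)$.

Each $\lambda_a^k$ with $a\ne o$ is a convex combination of the incoming vectors and, at a cluster leaf, of $\mu_a^k$, plus a vector of norm at most $3Lt$. By induction on $k$, all vectors $\lambda_a^k,\mu_a^k,\omega_{a,e}^k$ have norm $O(3^tLt)$. Rounding therefore adds at most $\theta\,3^t(pLt)^{O(1)}$ in total to the inequalities used above.

Since $\Gamma\ge1/t$, a precision $\theta=2^{-C(t+L)}$ changes the final bound by less than $\Gamma$. Each block sends $O(pL)$ vectors per round, with $O(t+L)$ bits per coordinate. ∎

## 5. Optimality of the convergence rate

In this section we fix a network, a horizon $t\ge2\Delta$ and a message length $B$. We assume, with $C$ sufficiently large, that
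$$m\ge C(t^3+pt)\ln(ptmB). \tag{15}$$
In the hard instances, each nontrivial $X_i$ is the convex hull of a branching random walk. One path in each walk leads to a solution. These paths are correlated across blocks, but no block can recognize its own path in time.

**The active blocks.** Let $S$ attain the maximum in (7), and put $r=\operatorname{sep}(S)$. Let $N$ be the power of two in $[2t/r,4t/r)$. Theorem 1 with $\epsilon=1/L$ gives a subset of $S$ with more than one point and at least $|S|/2$ points. Deleting one point if necessary, we obtain a set $I$ of even size $n\ge|S|/3$ with an ultrametric $d'$.

Let $K_{ii'}$ be the largest power of two not exceeding $\max\{1,d'(i,i')/r\}$. Then $K_{ii}=1$, $K_{ii''}\le\max\{K_{ii'},K_{i'i''}\}$, and
$$\frac{d(i,i')}{256Lr}\le K_{ii'}\le\frac{d(i,i')}r\le\frac N2\qquad(i\ne i'). \tag{16}$$
Put $D_0=2\big(7nN+\sum_{i\ne i'}1/K_{ii'}\big)^{1/2}$. By (16) and the choice of $S$,
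$$\frac{ND_0^2}{4n^2}\le\frac{336\,t^2}{r^2|S|}+\frac{9216\,Lt}{\operatorname{har}(S)}\le\frac{10^4L}{\Gamma^2},\qquad\text{so}\qquad\frac n{4\sqrt N}\ge\frac{D_0\Gamma}{800\sqrt L}. \tag{17}$$

**The Gaussian field.** A *standard vector* is a centred Gaussian vector in $\mathbb R^m$ with independent coordinates of variance $1/m$. For scalar linear combinations $y,y'$ of independent standard vectors, write $\operatorname{cov}(y,y')=\mathbb E\,y^\top y'$ and $\operatorname{var}y=\operatorname{cov}(y,y)$. Two families of such vectors are independent if all covariances between them vanish. Bernstein's inequality [14] gives, for $0<\epsilon\le1$,
$$\Pr\big(|y^\top y'-\operatorname{cov}(y,y')|>\epsilon\sqrt{\operatorname{var}y\,\operatorname{var}y'}\big)\le2e^{-cm\epsilon^2}. \tag{18}$$

For a dyadic interval $U\subseteq\{1,\dots,N\}$ with $|U|\ge2$, let $\psi_U$ be its Haar function. It equals $\pm|U|^{-1/2}$ on the two halves of $U$ and zero elsewhere. The condition $K_{ii'}<|U|$ is an equivalence relation on $I$. Take an independent standard vector $\xi_{U,[i]}$ for each $U$ and each class $[i]$, and one further standard vector $\xi$. Define
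$$v_{i,j}=\frac\xi{\sqrt N}+\sum_U\psi_U(j)\,\xi_{U,[i]}\quad(1\le j\le N),\qquad\Lambda=\sqrt N\,\xi.$$
The constant function and the $\psi_U$ with $|U|>K$ form an orthogonal basis of the functions that are constant on dyadic intervals of length $K$. Hence
$$\operatorname{cov}(v_{i,j},v_{i',j'})=\begin{cases}1/K_{ii'}&\text{if }j,j'\text{ lie in one dyadic interval of length }K_{ii'},\\0&\text{otherwise.}\end{cases} \tag{19}$$
Also $\operatorname{cov}(v_{i,j},\Lambda)=1$.

Split $I$ into pairs. For each pair $\{i,i'\}$ and each $j=1,\dots,N$, take a new independent standard vector $u_{i,j}$ and put $u_{i',j}=-u_{i,j}$. Set $u_{i,j}=v_{i,j}=0$ for $j=0$ and $j=N+1$. For $1\le j\le N+1$, define
$$\delta_{i,j}=(v_{i,j}+u_{i,j})-(v_{i,j-1}-u_{i,j-1}),\qquad g_{i,j}=\sum_{l\le j}\delta_{i,l}=v_{i,j}+u_{i,j}+2\sum_{l<j}u_{i,l}. \tag{20}$$
For fixed $i$, the vectors $v_{i,j}\pm u_{i,j}$ are independent. So $\delta_{i,1},\dots,\delta_{i,N+1}$ are independent, with variances $2,4,\dots,4,2$. From (19) and (20),
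$$\operatorname{cov}(\delta_{i,j},\delta_{i',j'})=0\quad\text{if }j-j'>K_{ii'}, \tag{21}$$
$$\sum_{i\in I}g_{i,N}=\sum_{i\in I}v_{i,N},\qquad\sum_{i\in I}g_{i,N+1}=0. \tag{22}$$

**The instance.** Put $B'=B+\lceil m\log_2(65\sqrt N)\rceil$ and $M=2^{14}(pt)^3B'$. For each $i\in I$, take a complete $M$-ary tree with levels $1,\dots,N+1$, the root being at level 1. Independently choose a uniform path from the root to a leaf, called the *spine*. Label the node of level $j$ on the spine by $\delta_{i,j}$. Label every other node of level $j$ by a new independent vector with the same law.

Let $G_i$ be the labelled tree, with the spine unmarked. Viewed alone, $G_i$ has independent labels and is independent of its spine. The *position* of a node is the sum of the labels on its path from the root. Let $X_i$ be the convex hull of all positions for $i\in I$, and let $X_i=\{0\}$ for $i\notin I$. Let every $A_i$ be the identity, and put $f_i=0$ and $b=0$. Then (A1) holds, and (A2) follows from (22).

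**Lemma 5.** With probability at least $19/20$, the following hold for all $i\in I$ and all positions $g$ in $G_i$.

(a) $\|g\|\le4\sqrt N$, $\|\Lambda\|\le2\sqrt N$, $\|\delta_{i,N+1}\|\le2$ and $\|v_{i,N}\|\le2$.

(b) $g^\top(\Lambda+\delta_{i,N+1}/2)\ge3/4$. If $g$ has level at most $N$, then also $g^\top\Lambda\ge3/4$.

(c) The instance has width at most $D_0$.

**Proof.** Condition on the spines. Each tree has at most $2M^N$ nodes. Each position equals some $g_{i,j}$ plus labels off the spine, and has variance at most $4N$.

The covariances of $g_{i,j}$ with $\Lambda$ and $\delta_{i,N+1}$ are $1$ and $0$ for $j\le N$. They are $0$ and $2$ for $j=N+1$. So all inner products in (b) have mean 1. Both $\Lambda$ and $\Lambda+\delta_{i,N+1}/2$ have variance at most $N$. By (18), with $\epsilon=1$ for (a) and $\epsilon=1/(8N)$ for (b), these two parts fail with probability at most $CpM^Ne^{-cm/N^2}$.

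For (c), choose one position in each tree, and split their sum into three independent parts. The part formed by the vectors $v$ has variance at most $n+\sum_{i\ne i'}1/K_{ii'}$, by (19). In the part formed by the vectors $u$, each of the $nN/2$ independent vectors has a coefficient of modulus at most 2. This part has variance at most $2nN$. The labels off the spines contribute at most $4nN$.

The total variance is thus at most $D_0^2/4$. By (18), some such sum has norm greater than $D_0$ with probability at most $2(2M^N)^ne^{-cm}$. Otherwise (c) holds by convexity.

Since $N<4t$ and $\ln M\le C\ln(ptmB)$, condition (15) makes the total failure probability at most $1/20$. ∎

Fix $i\in I$. For a measurable set $E$ of labelled trees, write
$$P_j(E)=\Pr(G_i\in E\mid\delta_{i,1},\dots,\delta_{i,j}).$$
We next show that an event which is not too rare says little about the rest of the spine.

**Lemma 6.** For $1\le J\le N$ and $q=P_J(E)$,
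$$\mathbb E\big[\,|P_{N+1}(E)-q|\ \big|\ \delta_{i,1},\dots,\delta_{i,J}\big]\le q\sqrt{2\ln(1/q)/M},$$
where the right side is zero if $q=0$.

**Proof.** Condition on $\delta_{i,1},\dots,\delta_{i,J}$, and assume $q>0$. The rest of the spine can be generated as follows. From each of the $M$ children of its node of level $J$, draw an independent uniform path to a leaf. Then select one of these paths by an independent uniform index $\iota$.

The label sequences $Z_1,\dots,Z_M$ along these paths are independent with a common law $\nu$, and $(\delta_{i,j})_{j>J}=Z_\iota$. Given $G_i\in E$, the law of $(Z_1,\dots,Z_M)$ has density at most $1/q$ with respect to $\nu^M$. Its relative entropy is therefore at most $\ln(1/q)$. The index $\iota$ remains uniform and independent.

Relative entropy is convex, and it is superadditive over the coordinates of a product reference measure. So the conditional law of $Z_\iota$ has relative entropy at most $\ln(1/q)/M$ with respect to $\nu$. By Bayes' rule its density is $P_{N+1}(E)/q$. Pinsker's inequality [4] gives the claim. ∎

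**Lemma 7.** Let $\sigma$ be the transcript, on the random instance, of a deterministic protocol with $t$ rounds and message length $B'$. There is a random array $\tilde\sigma$ with the following properties.

(a) Each $\tilde\sigma_{i,s}$ is a function of auxiliary coins, independent of $(u,v)$, and of the labels
$$\delta_{i',j'}\quad\text{with }i'\in I,\ \ j'\le\lceil(s-d(i,i'))/r\rceil. \tag{23}$$
For $i\in I$, these labels are jointly independent of $(\delta_{i,j})_{j>\lceil s/r\rceil}$.

(b) The laws of $(u,v,\sigma)$ and $(u,v,\tilde\sigma)$ differ by at most $1/20$ in total variation.

**Proof.** For a fixed transcript and $i\in I$, let $E_{i,s}$ be the set of trees on which block $i$ sends the listed strings in rounds $1,\dots,s$, when it receives the listed strings of the other blocks. Let $E_{i,0}$ be the set of all trees. The set $E_{i,s}$ depends only on $\sigma_{i,s}$ and on the *history* of block $i$, meaning its earlier strings and those it has received by round $s$. As $\sigma_{i,s}$ varies, the sets $E_{i,s}$ partition $E_{i,s-1}$.

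Given $(u,v)$, the trees are independent, and the law of $G_i$ depends only on $(\delta_{i,j})_j$. So $\sigma$ can be generated one string at a time, in order of rounds, with probabilities
$$P_{N+1}(E_{i,s})/P_{N+1}(E_{i,s-1}).$$
Blocks outside $I$ simply follow the protocol. Generate $\tilde\sigma$ in the same way, but with probabilities
$$P_J(E_{i,s})/P_J(E_{i,s-1}),\qquad J=\lceil s/r\rceil\le N/2.$$
A fixed string is sent if the denominator vanishes.

By induction and the triangle inequality, $\tilde\sigma_{i,s}$ and the history preceding it depend only on the coins and the labels (23). For distinct $i,i'\in I$, (16) shows that these labels have $j'\le J-K_{ii'}$. Now (21), and the independence of the labels of block $i$ itself, give (a).

To prove (b), use the same $(u,v)$ in both experiments. Couple each pair of strings maximally as long as the transcripts agree. Consider the step $(i,s)$ with $i\in I$, and put
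$$q=P_J(E_{i,s-1}),\qquad\eta=2^{-ptB'}/(40pt).$$
For every fixed $E$ we have $\Pr(G_i\in E,\ P_J(E)\le\eta)\le\eta$. There are $2^{ptB'}$ transcripts, and the true tree always lies in $E_{i,s-1}$. Hence, in the true experiment, $\Pr(q\le\eta)\le1/(40pt)$.

Suppose now that $q>\eta$. Let $E^\alpha$ be the part of $E_{i,s-1}$ on which the string $\alpha$ is sent, and put $q_\alpha=P_J(E^\alpha)$. The two laws of the next string differ in total variation by at most
$$q^{-1}\sum_\alpha|P_{N+1}(E^\alpha)-q_\alpha|.$$
In the experiment generating $\tilde\sigma$, condition on the history and on $\delta_{i,1},\dots,\delta_{i,J}$. This fixes the sets $E^\alpha$ and, by (a), leaves the law of $(\delta_{i,j})_{j>J}$ unchanged. Lemma 6 and Jensen's inequality bound the conditional expectation of the last display by
$$\sum_\alpha\frac{q_\alpha}q\sqrt{\frac{2\ln(1/q_\alpha)}M}\le\sqrt{\frac{2(B'\ln2+\ln(1/\eta))}M}\le\sqrt{\frac{8ptB'}M}\le\frac1{40pt}.$$

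The experiments coincide before their first disagreement, so both estimates apply to it. It occurs at a given step with probability at most $1/(20pt)$, and there are at most $pt$ steps. ∎

We can now prove the lower bound.

**Theorem 3.** Fix any network, any $t\ge2\Delta$ and any $R,D>0$, and let (15) hold. For every randomized protocol with $t$ rounds and message length $B$, there is a problem satisfying (A1)–(A3), with $F=0$ and identity matrices $A_i$, on which
$$\operatorname{Gap}(\bar w)\ge R\,\|A\bar x-b\|\ge\frac{RD\,\Gamma(t)}{800\sqrt L}$$
with probability at least $3/4$.

**Proof.** The first inequality follows by taking a feasible $x$ in (6). For the second, rescale so that $D=D_0$, fix the coins of the protocol, and run it on the random instance.

The ball of radius $4\sqrt N$ has a $1/8$-net with at most $(65\sqrt N)^m$ points. Let block $i$ append to its last message a net point $\hat x_i$ nearest to $\bar x_i$. The resulting protocol has message length $B'$.

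In the simulated transcript, $\hat x_i$ is independent of $\delta_{i,N+1}$ by Lemma 7(a). Given $\hat x_i$, their inner product is centred Gaussian with variance at most $32N/m$. By (15), with probability at least $19/20$,
$$\hat x_i^\top\delta_{i,N+1}\le1/4\quad\text{for all }i\in I. \tag{24}$$
By Lemma 7(b), in the true experiment (24) and the conclusions of Lemma 5 hold together with probability at least $17/20$.

On this event the instance satisfies (A3), and $\bar x_i^\top\delta_{i,N+1}\le1/4+2/8=1/2$. Since $\bar x_i$ is a convex combination of positions, Lemma 5(b) gives $\bar x_i^\top\Lambda\ge1/2$ for $i\in I$. Therefore, by (17),
$$\Big\|\sum_i\bar x_i\Big\|\ge\frac n{2\|\Lambda\|}\ge\frac n{4\sqrt N}\ge\frac{D_0\Gamma}{800\sqrt L}.$$
Averaging over the coins yields one instance satisfying (A3) on which this holds with probability at least $3/4$. ∎

**Remark 3.** Let $B=m^k$ for any fixed $k\ge2$. Theorems 2 and 3 then both apply once $m$ exceeds a polynomial in $p$ and $t$, and their bounds differ by a factor $O(L^{5/2})$. Theorem 3 places no restriction on what a block computes. It covers resolvents in any metric, exact augmented Lagrangian steps, cutting planes and the exchange of matrices, as long as the messages fit in $B$ bits.

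The same proofs apply to the minimization problem studied in [3,12].

**Theorem 4.** Let block $i$ hold a convex function $\varphi_i:\mathbb R^m\to\mathbb R$, where $\varphi=\sum_i\varphi_i$ is $D$-Lipschitz on $\mathbb R^m$. Measure the error by $\varphi(\bar\lambda)-\min_{\|\lambda\|\le R}\varphi(\lambda)$. On every network and for every $t\ge2\Delta$, the following hold.

(a) A deterministic protocol with $t$ rounds and message length $CmpL(t+L)$ has error at most $22L^2RD\,\Gamma(t)$.

(b) Under (15), every randomized protocol with $t$ rounds and message length $B$ has, on some instance, error at least $RD\,\Gamma(t)/(800\sqrt L)$ with probability at least $3/4$. Each $\varphi_i$ in this instance is also $D$-Lipschitz.

**Proof.** (a) Run the MPSM with identity matrices $A_i$, with $b=0$, and with $X_i$ the range of $\partial\varphi_i$. A response to $\pi$ now means an element of $\partial\varphi_i(\pi)$, and the step at a single leaf is a proximal step for $\varphi_i$.

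For $x\in X$, the function $\varphi$ has an affine minorant of slope $\sum_ix_i$, so $\|\sum_ix_i\|\le D$. Hence Lemmas 1, 3 and 4 remain valid. Replace (14) by the inequality
$$\varphi_i^*(x_i^k)-\varphi_i^*(x_i)\le\pi^\top(x_i^k-x_i)$$
for the conjugate function. The proof of Theorem 2 then gives the stated bound for
$$\frac1T\sum_{k,i}\big[\varphi_i^*(x_i^k)-\lambda^\top x_i^k\big]+\sum_i\big[\bar\lambda^\top x_i-\varphi_i^*(x_i)\big].$$
For $x_i\in\partial\varphi_i(\bar\lambda)$, this expression is at least $\varphi(\bar\lambda)-\varphi(\lambda)$.

(b) Rescale so that $R=1$ and $D=D_0$. For $i\in I$, let $\varphi_i(\lambda)$ be the maximum of $g^\top\lambda$ over the positions of level at most $N$ in $G_i$. Let $\varphi_i=0$ for $i\notin I$. On the event of Lemma 5, $\varphi$ and all $\varphi_i$ are $D_0$-Lipschitz, and
$$\varphi(-\Lambda/\|\Lambda\|)\le-\frac{3n}{8\sqrt N}.$$

Using a rescaled copy of the net above, let block 1 append to its last message a point $\hat\lambda$ of the unit ball with $\|\hat\lambda-\bar\lambda\|\le1/(32\sqrt N)$. The simulated transcript depends only on auxiliary coins and labels of level at most $N/2$. By (16) and (19), it is independent of every $v_{i,N}$.

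As in Theorem 3, with probability at least $17/20$ the event of Lemma 5 holds and $|v_{i,N}^\top\hat\lambda|\le1/(16\sqrt N)$ for all $i\in I$. Then (22) gives
$$\varphi(\bar\lambda)\ge\sum_{i\in I}v_{i,N}^\top\bar\lambda\ge-\frac n{8\sqrt N}.$$
The error is at least $n/(4\sqrt N)$. We conclude by (17) and averaging over the coins. ∎

It remains to evaluate $\Gamma$ for the networks listed in the introduction.

**Corollary 1.** Let $t\ge2\Delta$. On the complete graph, $\Gamma(t)=\min\{\sqrt p/t,\,1/\sqrt t\}$. On the path, $\Gamma(t)$ is of order $p/t$. On the grid $\{1,\dots,a\}^q$ with fixed $q\ge2$ and $p=a^q$, it is of order $\min\{\sqrt p/t,\,\sqrt{a/t}\}$, with constants depending only on $q$.

**Proof.** On the complete graph, $\operatorname{sep}(S)=\operatorname{har}(S)=1$ for every $S$.

On a grid of dimension $q\ge1$, a set of separation $r$ has $O((a/r)^q)$ points. So $\operatorname{sep}(S)\sqrt{|S|}$ is $O(a)$ for $q=1$ and $O(\sqrt p)$ for $q\ge2$. Together with (8), this settles the path and gives the upper bound for grids.

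For the lower bound when $q\ge2$, take $S=V$. At most $O(\rho^{q-1})$ points lie at distance $\rho$ from a given point. Hence $\sum_{i'\ne i}1/d(i,i')=O(p/a)$, and $\operatorname{har}(V)$ is of order $a$. ∎

## 6. Conclusions

For structured monotone variational inequalities with compact blocks and bounded width, we determined the best gap attainable in $t\ge2\Delta$ rounds on each network, within a factor $O(\log^{5/2}(2p\Delta))$. The result assumes free local computation, messages of polynomial length and polynomially many coupling constraints. The rate is governed by the separation and the harmonic mean distance of sets of processors, and a deterministic multiscale method attains it within that factor.

Three questions are left open. The logarithmic gap has not been closed. The lower bound needs condition (15) and uses polytopes generated by exponentially many points, so faster rates may be possible in lower dimension or for simpler sets. Finally, the MPSM solves its block subproblems exactly, and we have not determined how many resolvent evaluations of the form (3) are needed to reach the same number of rounds.
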